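\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Without Strong Convexity, the Last Iterate of the Dual-Averaging
Primal-Dual Method Has No Dimension-Free Rate and Need Not Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual-averaging primal-dual method of Tan, Qian, Ma and Zhang has optimal
rates for an average of its iterates, but it is the sparse last iterate that is
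returned. We show that the guarantees carry over to the last iterate when the
regularizer is strongly convex, and fail under both step-size rules proposed for
the remaining case. For every large $T$, we construct Lasso and square-root Lasso
problems with $O(\log T)$ variables and bounded data on which the $T$-th iterate
has constant error. We also construct one smooth convex problem over a compact
set in $\R^3$ on which, from suitable feasible starting points, neither the
iterates nor their averages converge. The same problem defeats Euclidean dual
averaging with a fixed proximal weight and bounded non-summable steps, and its
accelerated version. In the other direction, under the same two rules and for a
Lipschitz loss, the objective values converge, and so do the iterates if the
regularizer is separable.
\end{abstract}

\section{Introduction}

We study the composite problem
\begin{equation}\label{eq:problem}
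\min_{x\in\R^d}\{P(x)\coloneqq f(Ax)+g(x)\},
\end{equation}
with $A\in\R^{n\times d}$ and closed proper convex functions $f$ and $g$.
The Lasso has $f(u)=\frac12\|u-b\|^2$ and $g(x)=\lambda\|x\|_1$. In the
square-root Lasso, the loss is a multiple of $\|u-b\|$. Constrained problems
arise when $g$ is the indicator function of a convex set.

For smooth $f$, dual averaging (DA, \cite{nesterov2009,xiao2010}) with a fixed
proximal weight is the iteration
\begin{equation}\label{eq:da}
x^{t+1}=\prox_{B_tg}\Big(x^0-\sum_{k=0}^t\beta_kA^\top\nabla f(Ax^k)\Big),
\qquad B_t\coloneqq\sum_{k=0}^t\beta_k .
\end{equation}
It is popular because the large parameter $B_t$ produces sparse iterates. Tan,
Qian, Ma and Zhang \cite{tan2020} built this step into a dual-averaging
primal-dual method (DAPD). For a weighted average of the iterates, they proved
an objective error of $O(1/T)$ when $f$ is Lipschitz, and of $O(1/T^2)$ when $f$
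is also smooth. For strongly convex $g$ they bounded the distance to the
solution. Averaging destroys sparsity, so they return the last iterate
\cite[Remark~2]{tan2020}, which their analysis does not cover.

In this paper we determine how far their guarantees extend to that iterate.
For strongly convex $g$ they extend in full (Theorem~\ref{thm:positive}).
Otherwise, under the two step-size rules of \cite{tan2020}, the picture for a
Lipschitz loss is as follows.
\begin{itemize}
\item \emph{The objective values converge, but at no dimension-free rate.} For
each large $T$ there is an $\ell_1$-regularized regression problem with
$O(\log T)$ variables on which $P(x^T)-\min P$ exceeds an absolute constant. All
quantities in the bounds of \cite{tan2020} stay bounded
(Theorem~\ref{thm:lasso}).
\item \emph{The iterates converge for separable $g$, but not in general.} On one
explicit problem in $\R^3$, and from suitable feasible starting points, the
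iterates and their averages oscillate forever. This also holds for
\eqref{eq:da} with any bounded non-summable steps, and for accelerated DA
(Theorem~\ref{thm:nolimit} and Corollary~\ref{cor:methods}).
\end{itemize}
The closest earlier results are the lower bound of Cai et al.\ \cite{cai2024}
for optimistic learning in games and the non-convergent mirror descent of Bolte
and Pauwels \cite{bolte2022}. We compare with them in Remarks~\ref{rem:games}
and~\ref{rem:point}.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $f^*$
for the conjugate of $f$, and $\Pi_C$ for the projection onto $C$. We set
$\prox_h(u)=\arg\min_v\{h(v)+\frac12\|v-u\|^2\}$,
$\soft(u,c)=\operatorname{sign}(u)(|u|-c)_+$ and $B_{-1}=0$. A function is
$\zeta$-smooth if its gradient is $\zeta$-Lipschitz, and $g$ is separable if
$g(x)=\sum_jg_j(x_j)$. Auxiliary symbols are local to each section.

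\section{Guarantees for the Last Iterate of DAPD}\label{sec:positive}

Let $F(x,y)=g(x)+\ip{y,Ax}-f^*(y)$. Starting from $x^0$, $y^0$ and
$\theta^0=x^0$, DAPD computes
\begin{equation}\label{eq:dapd}
\begin{aligned}
\bar x^{t+1}&=\prox_{\eta_tg}(x^t-\eta_tA^\top y^t), &
y^{t+1}&=\prox_{\tau_tf^*}(y^t+\tau_tA\bar x^{t+1}),\\
\theta^{t+1}&=\theta^t-\beta_tA^\top y^{t+1}, &
x^{t+1}&=\prox_{B_tg}(\theta^{t+1}).
\end{aligned}
\end{equation}
Let $g$ be $\mu$-strongly convex and $f^*$ be $\gamma$-strongly convex, where
$\mu,\gamma\ge0$. The analysis in \cite{tan2020} concerns
$\hat x^T=B_{T-1}^{-1}\sum_{t<T}\beta_t\bar x^{t+1}$ and requires
\begin{equation}\label{eq:conditions}
\beta_t\le\eta_t(1+\mu B_{t-1}),\qquad
\eta_t\tau_t\|A\|^2\le1,\qquad
\frac{\beta_{t+1}}{\tau_{t+1}}\le\frac{\beta_t}{\tau_t}(1+\gamma\tau_t).
\end{equation}
For $\mu=0$, two step-size rules are given in
\cite[Corollary~2.5(ii),(iv)]{tan2020}. After rescaling $A$ and the objective,
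they take the following form.

\begin{assumption}\label{as:steps}
We have $\|A\|=1$, $\gamma\in\{0,1\}$ and $\eta_t=\beta_t=1/\tau_t$, where
$\beta_t=1$ if $\gamma=0$ and $\beta_t=(t+1)/3$ if $\gamma=1$.
\end{assumption}

The iterate $x^t$ minimizes
$\phi_t(x)=\frac12\|x-x^0\|^2+\sum_{k<t}\beta_k(g(x)+\ip{y^{k+1},Ax})$. Define
\[
E_t(x,y)=\phi_t(x)-\phi_t(x^t)+\frac{\beta_t}{2\tau_t}\|y^t-y\|^2 .
\]
Let $a_t=x^t-\bar x^{t+1}$, $h_t=\bar x^{t+1}-x^{t+1}$ and
$s_t=a_t/\eta_t-A^\top y^t\in\partial g(\bar x^{t+1})$. Then
$G_t\coloneqq g(x^{t+1})-g(\bar x^{t+1})+\ip{s_t,h_t}\ge0$. Our first lemma is
the one-step estimate of \cite{tan2020}, with the terms discarded there retained.

\begin{lemma}\label{lem:energy}
Under \eqref{eq:conditions}, for $x\in\dom g$ and $y\in\dom f^*$,
\[
E_t(x,y)-E_{t+1}(x,y)\ge\beta_t\big(F(\bar x^{t+1},y)-F(x,y^{t+1})+Z_t\big),
\]
where
\[
Z_t=\frac{\|a_t\|^2+\|h_t\|^2}{2\eta_t}-\ip{y^{t+1}-y^t,Ah_t}
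+\frac{\|y^{t+1}-y^t\|^2}{2\tau_t}+G_t\ge0 .
\]
\end{lemma}

\begin{proof}
The function $\phi_t$ is $(1+\mu B_{t-1})$-strongly convex. By the first
condition in \eqref{eq:conditions},
\begin{align*}
\frac{\phi_{t+1}(x^{t+1})-\phi_t(x^t)}{\beta_t}
&\ge\frac{\|a_t+h_t\|^2}{2\eta_t}+g(x^{t+1})+\ip{y^{t+1},Ax^{t+1}}\\
&=Z_t-\frac{\|y^{t+1}-y^t\|^2}{2\tau_t}+g(\bar x^{t+1})+\ip{y^{t+1},A\bar x^{t+1}}.
\end{align*}
The dual proximal step gives
\[
\frac{\|y^t-y\|^2-(1+\gamma\tau_t)\|y^{t+1}-y\|^2-\|y^{t+1}-y^t\|^2}{2\tau_t}
\ge\ip{y-y^{t+1},A\bar x^{t+1}}+f^*(y^{t+1})-f^*(y).
\]
Add the two inequalities and multiply by $\beta_t$. Then use the third condition
and $\phi_{t+1}(x)-\phi_t(x)=\beta_t(g(x)+\ip{y^{t+1},Ax})$. The second condition
gives $Z_t\ge0$.
\end{proof}

\begin{theorem}\label{thm:positive}
Suppose that $F$ has a saddle point $(x^*,y^*)$.
\begin{enumerate}[label=(\roman*)]
\item Under \eqref{eq:conditions},
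$(1+\mu B_{T-1})\|x^T-x^*\|^2\le\|x^0-x^*\|^2+\frac{\beta_0}{\tau_0}\|y^0-y^*\|^2$.
\item If Assumption~\ref{as:steps} holds and $f$ is $L$-Lipschitz, then
$\sum_{t\ge1}(P(x^t)-P(x^*))^2<\infty$.
\item If, in addition to the hypotheses of (ii), $g$ is separable, then $x^t$
converges to a minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:energy}, $E_T(x^*,y^*)\le E_0(x^*,y^*)$. Now use the strong
convexity of $\phi_T$.

(ii) Lemma~\ref{lem:energy} also gives $\sum_t\beta_tZ_t<\infty$. Put
$\Delta_t=\beta_t(y^{t+1}-y^t)$. Since $\|A\|=1$,
\[
2\beta_tZ_t\ge\|a_t\|^2+2\beta_tG_t
+\max\{\|Ah_t-\Delta_t\|^2,\|h_t-A^\top\Delta_t\|^2\}.
\]
Two consecutive dual steps give
\[
Ax^{t+1}+Ah_t-\Delta_t\in\partial f^*(y^{t+1}),\qquad
Ax^{t+1}-Aa_{t+1}-\Delta_{t+1}\in\partial f^*(y^{t+2}).
\]
Monotonicity of $\partial f^*$ yields
$\|\Delta_{t+1}\|\le\|a_{t+1}\|+\|Ah_t-\Delta_t\|$. Hence $a_t$, $\Delta_t$ and
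$h_t$ are square summable, and $G_t$ is summable. The sequences $x^t$,
$\bar x^t$, $y^t$ and $s_t$ are bounded. From $s_t\in\partial g(\bar x^{t+1})$
and $y^{t+1}\in\partial f(A\bar x^{t+1}-\Delta_t)$ we obtain
\[
P(\bar x^{t+1})-P(x^*)\le
\beta_t^{-1}\ip{a_t+A^\top\Delta_t,\bar x^{t+1}-x^*}+2L\|\Delta_t\| .
\]
Together with $P(x^{t+1})\le P(\bar x^{t+1})+G_t+(\|s_t\|+L)\|h_t\|$, this proves
(ii).

(iii) Let $x'$ and $x''$ be cluster points. By (ii), both are minimizers. Hence
$\phi_t(x')-\phi_t(x'')=E_t(x',y^*)-E_t(x'',y^*)$ has a limit $\ell$. Both points
minimize $g+\ip{A^\top y^*,\cdot}$, so each $g_j$ is affine between $x'_j$ and
$x''_j$.

The function $N_t=\phi_t-\frac12\|\cdot-x^t\|^2$ is convex, separable and
minimized at $x^t$. Its components $N_{t,j}$ are affine on the same intervals.
Suppose $x^t_j$ is closer to $x'_j$ than to $x''_j$. If $x^t_j$ is interior to the
interval, then $N_{t,j}$ is constant there. Otherwise $x'_j$ lies between $x^t_j$
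and $x''_j$. In both cases $N_{t,j}(x'_j)\le N_{t,j}(x''_j)$. A subsequence
converging to $x'$ therefore gives $\ell\le-\frac12\|x'-x''\|^2$. By symmetry
$\ell\ge\frac12\|x'-x''\|^2$, so $x'=x''$.
\end{proof}

\begin{remark}
For $\mu>0$, part (i) gives $x^T$ the distance bounds proved for $\hat x^T$ in
\cite[Corollary~2.5(i),(iii)]{tan2020}. Section~\ref{sec:lasso} shows that (ii)
cannot be strengthened to a dimension-free rate. Section~\ref{sec:nolimit} shows
that separability cannot be dropped from (iii).
\end{remark}

\section{Lasso Problems with a Late Constant Error}\label{sec:lasso}

To produce a large error at a late time, we have to overcome three obstacles.
\begin{enumerate}[label=(\roman*)]
\item The sum $\sum_t\|x^t-\bar x^{t+1}\|^2$ is bounded. Hence a coordinate
resting at zero cannot be pushed hard for many iterations and then released.
\item Motion along a small singular direction of $A$ lasts for a long time, but
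it hardly changes the objective.
\item All coordinates share the same threshold $\lambda B_t$.
\end{enumerate}
Our instance behaves like Newton's cradle. The dual coordinates are the
velocities of a row of balls. The primal coordinates are the contacts between
them, and the threshold leaves a gap at each contact. The contacts become
geometrically stiffer, so a slow impulse is passed on with little loss until it
becomes a fast one.

Fix $\gamma\in\{0,1\}$ and a large absolute constant $q$, and put $K=q^2$. Let $S$
be a real number that is sufficiently large in terms of $q$. Constants in
$O(\cdot)$ are absolute in this section; in particular, they do not depend on
$q$. Set
\[
\sigma_j=(1+\gamma)Kq^{j-1}/S\quad(j\ge1),\qquad\sigma_0=10/(KS),
\]
and let $J\ge1$ satisfy $\sigma_J\le q^{-4}$. Column $j$ of $A$ is
$\sigma_j(\mathbf e_j-\mathbf e_{j+1})$, with the following ranges and data:
\[
\begin{array}{lllll}
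\gamma=0:&\text{columns }1,\dots,J,&\text{rows }1,\dots,J+1,&
\lambda=K/S,&b=(2/S)\,\mathbf e_1;\\[2pt]
\gamma=1:&\text{columns }0,\dots,J,&\text{rows }0,\dots,J+1,&
\lambda=6K/S^2,&b=(2\lambda/\sigma_0)\,\mathbf e_0 .
\end{array}
\]
To make $\|A\|=1$, append the diagonal block $[1]$ with a zero entry of $b$. Its
variables stay at zero, and we ignore them. Let
\begin{equation}\label{eq:loss}
g(x)=\lambda\|x\|_1,\qquad
f(u)=\max_{\|y\|\le10}\Big\{\ip{y,u-b}-\frac\gamma2\|y\|^2\Big\}.
\end{equation}
For $\gamma=0$ this is the square-root Lasso. For $\gamma=1$ it is the Lasso, with
the loss made Lipschitz far from $b$ as \cite{tan2020} requires.

Run DAPD under Assumption~\ref{as:steps} from $x^0=0$, $y^0=0$. Put
$K_t=\lambda B_{t-1}$ and $\lambda_t=\lambda\beta_t=K_{t+1}-K_t$, so that
\[
(K_t,\lambda_t)=\Big(\frac{Kt}{S},\,\sigma_1\Big)\ \text{ if }\gamma=0,\qquad
(K_t,\lambda_t)=\Big(\frac{Kt(t+1)}{S^2},\,\frac{\sigma_1(t+1)}S\Big)\
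\text{ if }\gamma=1.
\]
The momentum beyond contact $j$ and the force on that contact are
\[
m_j^t=-\beta_t\sum_{l>j}y_l^t,\qquad
z_j^t=-\beta_t(A^\top y^t)_j=\sigma_j(m_{j-1}^t-2m_j^t+m_{j+1}^t).
\]

\begin{lemma}\label{lem:recursion}
Up to time $2S$ we have $\|y^t\|<10$, and for each column $j$,
\begin{equation}\label{eq:chain}
\begin{aligned}
x_j^t&=\soft(\theta_j^t,K_t),&
\bar x_j^{t+1}&=\soft(x_j^t+z_j^t,\lambda_t),\\
m_j^{t+1}&=\rho_t(m_j^t+\sigma_j\bar x_j^{t+1}),&
\theta_j^{t+1}&=\theta_j^t+\alpha_tz_j^{t+1}.
\end{aligned}
\end{equation}
Here $\alpha_t=\beta_t/\beta_{t+1}$ and $\rho_t=(\frac{t+2}{t+4})^\gamma$. The
total momentum $m_{-\gamma}$ obeys the same recursion as $m_j$, with $\|b\|$ in
place of $\sigma_j\bar x_j^{t+1}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:energy} at $(x,y)=(0,0)$ gives
\[
\tfrac12\beta_t^2\|y^t\|^2\le
\sum_{k<t}\beta_k\big(\|b\|\,\|y^{k+1}\|-\tfrac\gamma2\|y^{k+1}\|^2\big).
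\]
For $\gamma=0$ this implies $\max_{k\le t}\|y^k\|\le2t\|b\|\le8$. For $\gamma=1$
it implies $\|y^t\|^2\le\frac32\|b\|^2<1$. Thus the constraint in \eqref{eq:loss}
is inactive, and $y^{t+1}=(y^t+\tau_t(A\bar x^{t+1}-b))/(1+\gamma\tau_t)$. Sum
over the rows $l>j$ and use $\sum_{l>j}(Ax)_l=-\sigma_jx_j$. The other equations
restate \eqref{eq:dapd}.
\end{proof}

The next lemma describes the input $m_0$ that drives the contacts $1,\dots,J$.

\begin{lemma}\label{lem:driver}
Let $t\le1.1S$, and suppose that $|m_0^k|,|m_1^k|\le4$ for $k<t$. Then
\begin{equation}\label{eq:driver}
m_0^t=\frac{\lambda_t}{\sigma_1}\Big(\frac{2K_t}K+O(1/K)\Big).
\end{equation}
In particular, $|m_0^t|\le3$.
\end{lemma}

\begin{proof}
For $\gamma=0$ we have $m_0^t=2t/S$. Let $\gamma=1$. The recursion
$m^{t+1}=\rho_t(m^t+c_t)$ with $m^0=0$ has the solution
$m^t=\beta_t\sum_{k<t}w_{t,k}c_k$, where
\[
w_{t,k}=\frac{3(k+2)(k+3)}{(t+1)(t+2)(t+3)},\quad
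\sum_{k<t}w_{t,k}=1-O((t+1)^{-3}),\quad
\sum_{k<t}w_{t,k}\,k(k+1)=\tfrac35t(t-1).
\]
Hence $\sigma_0m_{-1}^k=2\lambda_k(1-O((k+1)^{-3}))$. Since
$\alpha_k\lambda_{k+1}=\lambda_k$, we get
$\theta_0^k=2K_k+O(\lambda+\sigma_0S)$ for $k<t$. It follows that
$\bar x_0^{k+1}=K_k+O(1)$. Therefore
\[
m_0^t=\frac{t+1}3\cdot\frac{10}{KS}\Big(\frac{3Kt(t-1)}{5S^2}+O(1)\Big),
\]
which is \eqref{eq:driver}.
\end{proof}

An ideal collision with incoming speed $u>0$ is the solution of
\begin{equation}\label{eq:ode}
m'=e_+,\qquad e'=u-2m,\qquad m(0)=e(0)=0 .
\end{equation}
This solution is $u\,(M(r),X(r))$, where
\[
(M(r),X(r))=
\begin{cases}
\big(\tfrac12(1-\cos\sqrt2r),\ \tfrac1{\sqrt2}\sin\sqrt2r\big),&0\le r\le\pi/\sqrt2,\\
(1,\ \pi/\sqrt2-r),&r\ge\pi/\sqrt2 .
\end{cases}
\]
The main lemma says that the last contact undergoes an almost ideal collision,
however long the chain is.

\begin{lemma}\label{lem:cascade}
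There is a time $t_J=S(1+O(1/q))$ such that $m_J^t=O(1/q)$ for $t\le t_J$, and
\[
(m_J^t,x_J^t)=(M(r),X(r)_+)+O(1/q)
\qquad\text{whenever } r=\sigma_J(t-t_J)\in[0,3].
\]
\end{lemma}

\begin{proof}
Let $t_0$ be the last time with $K_t\le K/3$. For $j\ge1$, let $t_j$ be the first
time with $x_j^t\ne0$, and put $\ell_j=K/\sigma_j$. \emph{Stage $j$} runs from
$t_j$ to $t_{j+1}$. Provisionally, we stop stage $0$ at time $1.1S$, and stage
$j\ge1$ after $7\ell_{j+1}$ steps. Steps 3 and 5 show that these limits are not
reached. Stage $J$ lasts $\lfloor3/\sigma_J\rfloor\le\ell_{J+1}$ steps.

The stages $j\ge1$ take at most $14\ell_2\le14S/q$ steps in total. By Step 3, all
times considered are therefore at most $1.1S$. For such times $t\ge t_0$,
\[
\alpha_t,\rho_t=1-O(1/S),\qquad\lambda_t\le2\sigma_1,\qquad K/4\le K_t\le3K/2 .
\]

We use induction on time, with the standing bound $|m_j^t|\le4$ for
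$0\le j\le J$. It implies $|z_j^t|\le16\sigma_j$ for $j\ge1$. The estimates below
give $|m_j^t|\le3$ and $x_j^t=O(K)$ for $j\ge1$. The next step thus changes $m_j$
by $O(K\sigma_J+1/S)<1$. With Lemma~\ref{lem:driver}, this preserves the standing
bound. By \eqref{eq:chain}, for $j\ge1$ and $t\ge t_0$,
\begin{equation}\label{eq:idle}
x_j^t=0\quad\Longrightarrow\quad
m_j^{t+1}-m_j^t=O(\sigma_j^2+1/S)\ \text{ and }\
|m_j^{t+1}|\le|m_j^t|+16\sigma_j^2 .
\end{equation}

\emph{Step 1: the chain is at rest until $t_0$.}
For $t\le t_0$, \eqref{eq:driver} gives $\sigma_1|m_0^t|<\lambda_t$. By induction,
$x_j^t=m_j^t=0$ for $j\ge1$, and $\theta_j^t=0$ for $j\ge2$.

\emph{Step 2: the contacts ahead stay open.}
We claim that, up to the end of stage $j\ge0$,
\begin{equation}\label{eq:ahead}
|m_l^t|=O(K\sigma_{j+1})\quad(l\ge j+1),\qquad
|\theta_l^t|\le K_t-K/4\quad(l\ge j+2,\ t\ge t_0).
\end{equation}
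If $x_l^t=0$, then $\bar x_l^{t+1}=cz_l^t$ for some $c\in[0,1]$. So
$m_l^{t+1}/\rho_t$ is a convex combination of $m_{l-1}^t$, $m_l^t$ and
$m_{l+1}^t$. Apply this for $l\ge j+2$, and apply \eqref{eq:idle} to contact
$j+1$. During stage $j$, the quantity $\max_{l>j}|m_l^t|$ then grows by at most
$O(\sigma_{j+1}^2\ell_{j+1})=O(K\sigma_{j+1})$. Summing this geometric series over
the stages gives the first bound.

For the second bound, write $\theta_l^t=\sum_{k=t_0+1}^t\alpha_{k-1}z_l^k$. The
last term is $O(\sigma_l)$. In the other terms $x_l^k=0$, so replacing $z_l^k$ by
$\bar x_l^{k+1}$ changes the sum by at most
$\sum_k\alpha_{k-1}\lambda_k\le K_t-K_{t_0}$. Moreover,
\[
\alpha_{k-1}\sigma_l\bar x_l^{k+1}
=m_l^{k+1}-m_l^k+O\big((|m_l^{k+1}|+|m_l^k|)/S\big).
\]
Summing and using the first bound, we get
$|\theta_l^t|\le K_t-K_{t_0}+O(K\sigma_{j+1}/\sigma_l+\sigma_l)$. Since
$K_{t_0}=K/3-O(\sigma_1)$ and $\sigma_{j+1}/\sigma_l\le1/q$, this proves
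\eqref{eq:ahead}. In particular $x_l^t=0$ for $l\ge j+2$, as the induction
requires.

\emph{Step 3: the first contact closes.}
During stage $0$, \eqref{eq:driver} and \eqref{eq:ahead} give
\[
\theta_1^t=\sum_{k<t}\lambda_k\Big(\frac{2K_{k+1}}K+O(1/K)\Big)+O(SK\sigma_1^2)
=K_t\Big(\frac{K_t}K+O(1/K)\Big).
\]
Hence $t_1=S(1+O(1/K))$ and $\theta_1^{t_1}>K_{t_1}$. Define the incoming speeds
and error scales
\[
u_j=m_{j-1}^{t_j}-\lambda_{t_j}/\sigma_j,\qquad\delta_j=K\sigma_{j+1}+q^{-j}.
\]
Then $u_1=1+O(1/K)$ by \eqref{eq:driver}, and $\sum_{j=1}^J\delta_j=O(1/q)$.

\emph{Step 4: one collision.}
Let $j\ge1$. Suppose that $u_j\in[0.9,1.1]$, that $\theta_j^{t_j}>K_{t_j}$, and, if
$j\ge2$, that $x_{j-1}=0$ throughout stage $j$. Put $e^t=\theta_j^t-K_t$. Each
step changes $e^t$ by $O(\sigma_j)$. So $e^t=O(\sigma_j\ell_{j+1})=O(q)$ at all
remaining times. Thus $\theta_j^t>0$ and $x_j^t=(e^t)_+$.

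Over stage $j$, the quantity $m_{j-1}^t-\lambda_t/\sigma_j$ varies by
$O(\delta_j)$. This follows from $\ell_{j+1}/S\le q^{-j}$, together with
\eqref{eq:driver} if $j=1$ and \eqref{eq:idle} if $j\ge2$. Also
$m_{j+1}^t=O(\delta_j)$ by \eqref{eq:ahead},
$\bar x_j^{t+1}=x_j^t+O(\sigma_j)$, and $1/S=O(\sigma_jq^{-j})$. Hence
\eqref{eq:chain} becomes
\[
m_j^{t+1}=m_j^t+\sigma_j\big((e^t)_++O(\delta_j)\big),\qquad
e^{t+1}=e^t+\sigma_j\big(u_j-2m_j^{t+1}+O(\delta_j)\big),
\]
with $m_j^{t_j},e^{t_j}=O(\delta_j)$. This is a perturbed Euler scheme, with step
$\sigma_j\le\delta_j$, for the Lipschitz system \eqref{eq:ode}. The discrete
Gr\"onwall inequality gives
\begin{equation}\label{eq:collision}
(m_j^t,e^t)=u_j\,(M(r),X(r))+O(\delta_j),\qquad r=\sigma_j(t-t_j)\le3 .
\end{equation}
Since $3>\pi/\sqrt2$, at the end of this interval $e^t<0$ and
$m_j^t=u_j+O(\delta_j)$. By \eqref{eq:idle}, the latter estimate persists during
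the stage as long as $e^t<0$. It makes $e^t$ decrease by at least $\sigma_j/2$ per
step. So both facts hold for the rest of the stage.

\emph{Step 5: the next contact closes.}
Let $j<J$. By \eqref{eq:ahead} for stage $j-1$, we have
$|\theta_{j+1}^{t_j}|\le K_{t_j}-K/4$. Therefore
\begin{equation}\label{eq:wait}
t_{j+1}-t_j\ge\frac{K}{64\sigma_{j+1}}=\frac q{64\sigma_j},
\end{equation}
and collision $j$ is completed first. After it, $\theta_{j+1}^t-K_t$ increases by
$\sigma_{j+1}(u_j+O(\delta_j))\ge\sigma_{j+1}/2$ per step, from a value of at least
$-3K$. Hence $t_{j+1}-t_j<7\ell_{j+1}$, $\theta_{j+1}^{t_{j+1}}>K_{t_{j+1}}$, and
$u_{j+1}=u_j+O(\delta_j)$. Summing the errors gives $u_{j+1}=1+O(1/q)$.

\emph{Step 6: the contacts behind stay open.}
By Step 4 and \eqref{eq:wait}, $e^{t_{j+1}}\le-q/128+O(1)$. After $t_{j+1}$, at most
$14\ell_{j+2}=14/\sigma_j$ steps remain, and they change $e^t$ by $O(1)$. Thus
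$x_j=0$ in all later stages.

Steps 5 and 6 supply the hypotheses of Step 4 for $j+1$. The lemma now follows
from \eqref{eq:ahead} and from \eqref{eq:collision} with $j=J$.
\end{proof}

It remains to place the last collision at a prescribed iteration.

\begin{theorem}\label{thm:lasso}
There are absolute constants $c,C,T_0>0$ with the following property. For each
$\gamma\in\{0,1\}$ and each integer $T\ge T_0$, there is a problem of the form
\eqref{eq:problem}, \eqref{eq:loss} with
\[
\|A\|=1,\qquad n,d\le C\log T,\qquad \|x^*\|\le C\ \text{ for every minimizer }x^*,
\]
on which DAPD, run under Assumption~\ref{as:steps} from $x^0=0$, $y^0=0$,
satisfies
\[
P(x^0)-P(x^*)\le\frac C{T^{1+\gamma}}\qquad\text{and}\qquad P(x^T)-P(x^*)\ge c .
\]
For $\gamma=1$, the same holds with the Lasso loss $f(u)=\frac12\|u-b\|^2$.
\end{theorem}

\begin{proof}
Let $J$ be the largest integer with $4Kq^{J-1}/T\le q^{-4}$. Then
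$q^{-5}/8\le\sigma_J\le q^{-4}$ for all $S\in[T/2,2T]$. On this interval, the
function $\Psi(S)=\max_{t\le T}m_J^t$ is continuous. By Lemma~\ref{lem:cascade},
$\Psi(2T)=O(1/q)$ and $\Psi(T/2)\ge1-O(1/q)$. Choose $S$ with $\Psi(S)=1/2$.

Lemma~\ref{lem:cascade} then forces $r=\sigma_J(T-t_J)$ to lie in
$(0,\pi/\sqrt2)$. Since $M$ is increasing there, $M(r)=1/2+O(1/q)$. Hence
$x_J^T=1/\sqrt2+O(1/q)\ge1/2$. Row $J+1$ gives $\|Ax^T-b\|\ge\sigma_J/2$, and so
$P(x^T)\ge\sigma_J^2/8\ge q^{-10}/512$.

On the other hand, $0\le\lambda\|x^*\|_1\le P(x^*)\le P(0)$. Here $P(0)=20/S$ if
$\gamma=0$, and $P(0)\le K^4/S^2$ if $\gamma=1$. This bounds $\|x^*\|$ and proves
both inequalities. By Lemma~\ref{lem:recursion}, removing the constraint
$\|y\|\le10$ from \eqref{eq:loss} does not change the first $T$ iterates. This
gives the last assertion.
\end{proof}

On these problems, the average $\hat x^T$ has error $O(T^{-1-\gamma})$ by
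\cite[Corollary~2.5]{tan2020}. No bound that tends to zero and depends only on
the quantities in that corollary can hold for $x^T$. The instance must depend on
$T$, by Theorem~\ref{thm:positive}(ii).

\begin{remark}\label{rem:games}
For the extragradient method, the last iterate is slower than the average but
still has the rate $1/\sqrt T$ \cite{golowich2020}. Cai et al.\ \cite{cai2024}
showed that optimistic follow-the-regularized-leader with a constant step can
have a constant duality gap arbitrarily late in $2\times2$ games. The insight
that accumulated gradients can cause late errors is theirs. In their setting
both players accumulate gradients. DAPD instead takes ordinary proximal steps
for $y$ and $\bar x$, which causes obstacle (i) and leads us to a cascade.
Theorem~\ref{thm:lasso} exhibits the failure in the objective value of the Lasso
itself, and under an accelerated step-size rule.
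\end{remark}

\section{A Problem on Which Dual Averaging Does Not Converge}\label{sec:nolimit}

In this section $A=I$ and $g$ is the indicator function of
\[
C=\{x\in\R^3:\ Q(x_2,x_3)\le x_1\le1,\ 0\le x_2\le1,\ |x_3|\le\tfrac14\},
\]
where
\[
Q(a,p)=\frac{a^2}2\Big(1+p^2+\frac p4\sin\log a\Big),\qquad Q(0,p)=0 .
\]
For $0<a\le1$ and $|p|\le\frac14$, we have $Q_{pp}=a^2$, $|Q_{ap}|\le0.8a$ and
$Q_{aa}\ge0.9$. So $Q$ is convex, and $C$ is compact and convex. The loss is
\begin{equation}\label{eq:flat}
f(x)=\int_0^1e^{-1/s}\,\psi(x_1-sx_2)\,ds,\qquad
\psi(u)=\int_0^u\min\{v_+,1\}\,dv .
\end{equation}
It is convex, $1$-Lipschitz and $1$-smooth. Its minimizers over $C$ form the
segment $x_1=x_2=0$, $|x_3|\le\frac14$.

The gradient of $f$ is almost orthogonal to the position, so the iterates
approach this segment while their Lyapunov function hardly decreases. As a
result, the term $\sin\log a$ keeps moving the third coordinate. We prove this
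for a class of methods. Write
$\check x^t=B_{t-1}^{-1}\sum_{k<t}\beta_kx^{k+1}$ and $\check x^0=x^0$.

\begin{assumption}\label{as:method}
For some $M\ge1$, put $\Lambda_t=M\sqrt{1+B_{t-1}}$. The steps satisfy
$0<\beta_t\le\Lambda_t$ and $B_t\to\infty$. Starting from $\theta^0=x^0$ and
$y^0=0$,
\[
y^{t+1}=\nabla f(\xi^t),\qquad\theta^{t+1}=\theta^t-\beta_ty^{t+1},\qquad
x^{t+1}=\Pi_C(\theta^{t+1}).
\]
There are points $\zeta^t$ such that
\[
\|\zeta^t-\tilde x^t\|\le\Lambda_t\|y^t\|,\qquad
\|\xi^t-\zeta^t\|\le\Lambda_t\|\nabla f(\zeta^t)\| .
\]
Here either $\tilde x^t=x^t$ for all $t$ (the plain case), or
$\tilde x^t=(B_{t-1}\check x^t+\beta_tx^t)/B_t$ for all $t$ (the averaged case).
\end{assumption}

Let $\nu(x)=x_2/x_1$. The symbols $\asymp$ and $\gtrsim$ hide only positive
absolute constants. We first describe the gradient and the projection.

\begin{lemma}\label{lem:gradient}
If $0<x_2\le1$ and $\nu=\nu(x)\in[2,\infty)$, then
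\[
\partial_1f(x)\asymp x_2\nu^{-4}e^{-\nu},\qquad
\nabla f(x)=\partial_1f(x)\,\big(1,\ -\nu^{-1}+O(\nu^{-2}),\ 0\big).
\]
\end{lemma}

\begin{proof}
Let $I_k=\int_0^{1/\nu}e^{-1/s}(1/\nu-s)^k\,ds$. Then
$\nabla f(x)=x_2\,(I_1,\ I_2-I_1/\nu,\ 0)$. We have $1/s-\nu\ge\nu^2(1/\nu-s)$ on
the whole interval, and $1/s-\nu\le2$ when $1/\nu-s\le\nu^{-2}$. Hence
$I_k\asymp\nu^{-2k-2}e^{-\nu}$ for $k=1,2$.
\end{proof}

For $0<a\le1$ and $N\ge0$, define
\begin{equation}\label{eq:chart}
p=-\frac{Na^2\sin\log a}{8(1+Na^2)},\qquad
\theta(a,N)=\big(Q(a,p)-N,\ a+NQ_a(a,p),\ 0\big).
\end{equation}
Write $W=1-\theta_1$, $U=\theta_2$ and $V=(1+N)a^2$. The function
$\mathcal E(\theta)=\max_{x\in C}\{\ip{\theta,x}-\frac12\|x\|^2\}$ has the
$1$-Lipschitz gradient $\Pi_C$.

\begin{lemma}\label{lem:chart}
The projection of $\theta(a,N)$ onto $C$ is $x=(Q(a,p),a,p)$. If $V\le1$, then
$\mathcal E(\theta(a,N))=V/2+O(V^2)$ and
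\begin{align*}
\log W&=\log(1+N)+O(V),\\
\log U&=\log a+\log(1+N)+O(V),\\
\log\nu(x)&=\log(2/a)+O(V).
\end{align*}
The first derivatives of these three remainders with respect to $\log a$ and
$\log(1+N)$ are also $O(V)$.
\end{lemma}

\begin{proof}
We have $|p|\le\frac18$ and $p+NQ_p=0$. Thus $\theta(a,N)-x=N(-1,Q_a,Q_p)$, which
is an outward normal to $C$ at $x$. The three remainders are the logarithms of
\[
1-\frac Q{1+N},\qquad
1+\frac N{1+N}\Big(p^2+\frac p8(2\sin\log a+\cos\log a)\Big),\qquad
\Big(1+p^2+\frac p4\sin\log a\Big)^{-1}.
\]
Both $p$ and $Q$ are $O(V)$, and so are their first derivatives in the two
logarithmic variables. This proves the three expansions. Finally,
\[
\mathcal E=\tfrac12\|x\|^2+N(aQ_a-Q)-p^2=\tfrac12a^2+\tfrac12Na^2+O(V^2).\qedhere
\]
\end{proof}

Start at $x^0=\theta(a_0,0)=(a_0^2/2,a_0,0)\in C$. Let $\nu_t$, $\tilde\nu_t$ and
$\check\nu_t$ be the values of $\nu$ at $x^t$, $\tilde x^t$ and $\check x^t$. Then
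$\nu_0=2/a_0$ and $V_0=a_0^2$. Put $r_t=\nu_0^2\,y_1^{t+1}/\nu_t$.

\begin{lemma}\label{lem:trajectory}
There is an absolute constant $H$ such that the following holds under
Assumption~\ref{as:method}, provided $a_0$ is sufficiently small in terms of $M$.
For every $t$, we have $\theta^t=\theta(a_t,N_t)$ with $V_t=V_0(1+O(a_0))$, and
\begin{gather}
r_t\asymp\nu_0^2\nu_t^{-6}e^{-\tilde\nu_t},\qquad
0\le\nu_t-\tilde\nu_t=O(1),\label{eq:A}\\
\nu_{t+1}-\nu_t\asymp\beta_tr_t,\label{eq:B}\\
B_tr_t\le H.\label{eq:C}
\end{gather}
The constants in $O(\cdot)$ may depend on $H$ and $M$.
\end{lemma}

\begin{proof}
Below, $o(1)$ denotes a quantity that tends to zero as $a_0\to0$, uniformly in
$t$. Suppose that $\theta^k=\theta(a_k,N_k)$ with $V_k\in[V_0/2,2V_0]$ for
$k\le t$, and that \eqref{eq:A}--\eqref{eq:C} hold at all indices $k<t$. By
Lemma~\ref{lem:chart}, $a_k\asymp1/\nu_k$ and $W_k\asymp\nu_k^2/\nu_0^2$.

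\emph{Step 1: averaging causes a bounded lag.}
For $k<t$, \eqref{eq:B} and \eqref{eq:C} give
\begin{equation}\label{eq:slow}
0\le D_k\coloneqq\nu_t-\nu_{k+1}=O\big(\log(B_{t-1}/B_k)\big).
\end{equation}
Under the weights $\omega_k=\beta_k/B_{t-1}$, the first three moments of $D_k$ are
$O(1)$, by comparison with $\int_0^1\log^i(1/u)\,du=i!$. Also
$1/\nu_{k+1}\le(1+D_k/\nu_0)/\nu_t$. Therefore $\check x_2^t\asymp1/\nu_t$, and
\[
0\le\frac1{\check\nu_t}-\frac1{\nu_t}
=\frac1{\check x_2^t}\sum_{k<t}\omega_ka_{k+1}\frac{D_k}{\nu_{k+1}\nu_t}
=O(\nu_t^{-2}).
\]
The point $\tilde x^t$ lies between $\check x^t$ and $x^t$. Hence
$\tilde x_2^t\asymp1/\nu_t$ and $\nu_t-O(1)\le\check\nu_t\le\tilde\nu_t\le\nu_t$.

\emph{Step 2: the gradient is evaluated very close to $\tilde x^t$.}
Put $\epsilon_t=\nu_t^{-5}e^{-\nu_t}$. For $t\ge1$, \eqref{eq:B} and \eqref{eq:C}
give $\nu_t-\nu_{t-1}=O(1)$. By \eqref{eq:A} at $t-1$ and
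Lemma~\ref{lem:gradient}, $\|y^t\|$ and $\epsilon_t$ agree up to a factor $O(1)$.
So \eqref{eq:C} gives $B_{t-1}\epsilon_t=O(\nu_t)$, and
\[
\Lambda_t\epsilon_t\le M\big(\epsilon_t+\sqrt{B_{t-1}\epsilon_t}\sqrt{\epsilon_t}\big)
=O(e^{-\nu_t/2}).
\]
This bound is also true for $t=0$, when $y^0=0$.

A displacement of $\tilde x^t$ by $o(\nu_t^{-3})$ changes $\nu$ by $o(1)$. Apply
Assumption~\ref{as:method} and Lemma~\ref{lem:gradient} first to $\zeta^t$, and
then to $\xi^t$. We obtain $\|\nabla f(\zeta^t)\|=O(\epsilon_t)$ and
$\|\xi^t-\tilde x^t\|=O(e^{-\nu_t/2})$. This proves \eqref{eq:A} at $t$, and also
\begin{equation}\label{eq:direction}
y^{t+1}=y_1^{t+1}\big(1,\ -\nu_t^{-1}+O(\nu_t^{-2}),\ 0\big),\qquad
\beta_t\|y^{t+1}\|=O(e^{-\nu_t/2}).
\end{equation}

\emph{Step 3: the step almost conserves $\mathcal E$.}
On the segment from $\theta^t$ to $\theta^{t+1}$, the quantity $W$ increases by
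$\beta_ty_1^{t+1}$. By \eqref{eq:direction}, $\log W$ and $\log U$ change by
$o(1)$. Since $W_t/(U_t\nu_t)=\frac12+o(1)$, we have
$d\log U=(\frac12+o(1))\,d\log W$ on this segment.

The formulas \eqref{eq:chart} are smooth across $N=0$. By Lemma~\ref{lem:chart} and
the inverse function theorem, the segment is the image of a curve in $(a,N)$ on
which
\[
d\log(1+N)=(1+o(1))\,d\log W,\qquad d\log\nu=(\tfrac12+o(1))\,d\log W .
\]
In particular $N$ increases, so $\theta^{t+1}$ has the form \eqref{eq:chart}.
Moreover, $\nu_{t+1}-\nu_t\asymp\nu_t\beta_ty_1^{t+1}/W_t$, which is \eqref{eq:B}.

Since $x^t=(a_t/\nu_t,a_t,x_3^t)$, \eqref{eq:direction} gives
$\ip{y^{t+1},x^t}=O(y_1^{t+1}\nu_t^{-3})$. Therefore
\[
|\mathcal E(\theta^{t+1})-\mathcal E(\theta^t)|
\le\beta_t|\ip{y^{t+1},x^t}|+\tfrac12\beta_t^2\|y^{t+1}\|^2
=O\Big(V_0\,\frac{\nu_{t+1}-\nu_t}{\nu_t\nu_{t+1}}\Big).
\]
These bounds telescope to $O(V_0/\nu_0)$. Lemma~\ref{lem:chart} now gives
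$V_{t+1}=V_0(1+O(a_0))$.

\emph{Step 4: proof of \eqref{eq:C}.}
Let $h=B_tr_t$. If $B_t\le e^{\nu_0/2}$, then $h=o(1)$ by \eqref{eq:A}. Otherwise
$\beta_k=o(B_t)$ for all $k\le t$. Let $i<j<t$ be the first indices with
$B_i\ge B_t/4$ and $B_j\ge B_t/2$.

Put $\bar\nu_k=\nu_k$ in the plain case and $\bar\nu_k=\check\nu_k$ in the averaged
case. This sequence is non-decreasing, and $\bar\nu_k\le\nu_k$. For $i\le k\le t$,
Step 1 gives $\nu_k=\nu_t-O(1)$ and, since $\beta_k/B_k=o(1)$, also
$\tilde\nu_k=\bar\nu_k+o(1)$. By \eqref{eq:A},
\begin{equation}\label{eq:compare}
r_k\asymp r_t\,e^{\bar\nu_t-\bar\nu_k}\ge r_t\qquad(i\le k\le t).
\end{equation}
Summing \eqref{eq:B} over $i\le k<j$ gives $\nu_j-\nu_i\ge c_1h$ for an absolute
constant $c_1>0$. In particular, $h=O(1)$.

We claim that $\bar\nu_t-\bar\nu_i\gtrsim h$. In the plain case this is immediate.
In the averaged case, $1/\check\nu_t$ is a weighted mean of $1/\check\nu_i$ and of
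the numbers $1/\nu_k\le1/\check\nu_i$ for $i<k\le t$. All second coordinates
involved are $\asymp1/\nu_t$, so the terms with $k>j$ have total weight
$\gtrsim1$. Each of those terms is at most $1/(\check\nu_i+c_1h)$. Hence
$1/\check\nu_i-1/\check\nu_t\gtrsim h/\nu_t^2$, which proves the claim.

Now \eqref{eq:C} at $i$ and \eqref{eq:compare} give $H\ge B_ir_i\ge c_2he^{c_2h}$,
where $c_2>0$ is absolute. Fix $H\ge1$ with $c_2e^{c_2H}\ge1$. Then $h\le H$, and
the induction is complete.
\end{proof}

\begin{theorem}\label{thm:nolimit}
Consider any method satisfying Assumption~\ref{as:method} for minimizing
\eqref{eq:flat} over $C$. Start it at $x^0=(a_0^2/2,a_0,0)\in C$, where $a_0>0$ is
sufficiently small in terms of $M$. Then
\[
\liminf_{t\to\infty}x_3^t\le-\frac{a_0^2}{10}\qquad\text{and}\qquad
\limsup_{t\to\infty}x_3^t\ge\frac{a_0^2}{10}.
\]
The same inequalities hold for the averages $\check x^t$.
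\end{theorem}

\begin{proof}
The sequence $\nu_t$ increases. If it were bounded, then $r_t$ would be bounded
away from zero by \eqref{eq:A}, and \eqref{eq:B} would contradict $B_t\to\infty$.
So $\nu_t\to\infty$. By \eqref{eq:B} and \eqref{eq:C}, its increments are bounded.
Hence $\log\nu_t$ tends to infinity with vanishing increments.

By \eqref{eq:chart} and Lemmas~\ref{lem:chart} and~\ref{lem:trajectory}, for all
large $t$,
\begin{equation}\label{eq:oscillation}
x_3^t=-\frac{a_0^2}8\big(\sin\log(2/\nu_t)+O(a_0)\big).
\end{equation}
This proves the assertion about $x^t$. By \eqref{eq:slow},
$\log(\nu_t/\nu_{k+1})\to0$ uniformly over those $k<t$ with $B_k\ge a_0B_{t-1}$.
The other indices carry weight at most $a_0$ in $\check x^t$, and always
$|x_3^k|\le a_0^2$. So \eqref{eq:oscillation} also holds for $\check x_3^t$.
\end{proof}

\begin{corollary}\label{cor:methods}
On this problem, and for sufficiently small $a_0$, neither $x^t$ nor $\check x^t$
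converges for any of the following methods.
\begin{enumerate}[label=(\roman*)]
\item DAPD with $y^0=0$, under either rule of Assumption~\ref{as:steps}. Its
average $\hat x^t$ does not converge either.
\item DA in the form \eqref{eq:da}, with any bounded positive steps such that
$\sum_t\beta_t=\infty$.
\item Accelerated DA \cite[Algorithm~3]{tseng2008}, which evaluates the gradient
at $(B_{t-1}\check x^t+\beta_tx^t)/B_t$ and outputs $\check x^t$, with any positive
steps such that $\beta_t^2\le B_t$ and $B_t\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (ii) and (iii), take $\xi^t=\zeta^t=\tilde x^t$. In (iii),
$\beta_t\le1+\sqrt{B_{t-1}}$, so $M=2$ is admissible.

For (i), take $\zeta^t=\bar x^{t+1}+\beta_ty^t$ and
$\xi^t=\zeta^t-\beta_ty^{t+1}$. The dual step says that $y^{t+1}=\nabla f(\xi^t)$.
Monotonicity of $\nabla f$ gives $\|y^{t+1}\|\le\|\nabla f(\zeta^t)\|$. Since
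$x^t\in C$, we also have $\|\bar x^{t+1}-x^t\|\le\beta_t\|y^t\|$. Both rules satisfy
$\beta_t^2\le1+B_{t-1}$, so the plain case of Assumption~\ref{as:method} holds with
$M=2$. The proof of Theorem~\ref{thm:positive}(ii) shows that
$\bar x^{t+1}-x^{t+1}\to0$. Hence $\hat x^t-\check x^t\to0$.
\end{proof}

\begin{remark}\label{rem:point}
With their usual step sizes, projected gradient descent and the primal-dual
hybrid gradient method \cite{chambolle2011} have convergent iterates. The same
was recently proved for Nesterov's accelerated gradient method
\cite{bot2025,jang2025}. Corollary~\ref{cor:methods} shows that the dual-averaging
counterparts of all three lose this property under constraints.

Non-convergent sequences are known for mirror descent with a specially built
Legendre function \cite{bolte2022} and for the Frank--Wolfe method
\cite{bolte2024}. We know of no earlier example for DA with the Euclidean
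proximal term. The idea of turning through many small angles at almost no loss is
familiar from Hundal's example for alternating projections in Hilbert space
\cite{hundal2004}.
\end{remark}

\begin{remark}
Convergence of DA iterates has been proved under a reciprocity assumption
\cite{zhou2020}. It asks that the Fenchel coupling with a point tend to zero
whenever the iterates approach that point. In our example, the coupling with the
origin is $\mathcal E(\theta^t)$. It stays near $a_0^2/2$, although the origin is a
cluster point. So reciprocity is a real restriction even for the Euclidean
proximal term.
\end{remark}

\section{Conclusion}

The guarantees of DAPD pass to its last iterate when the regularizer is strongly
convex. Under the two step-size rules for the other case, and with a Lipschitz
loss, the objective values converge but have no dimension-free rate, even for
$\ell_1$-regularized regression. The iterates converge for separable regularizers
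and can oscillate otherwise, as can those of plain and accelerated DA.

These are worst-case results. The constant in Theorem~\ref{thm:lasso} is small,
and the phase of the oscillation in Theorem~\ref{thm:nolimit} grows at most like
$\log\log B_t$. We have not determined whether a uniform rate holds in a fixed
dimension, or which last-iterate rates other step sizes allow. Our examples also
do not cover DA with a growing proximal weight.

\end{document}
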